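# The Limits of Sparsity Induced Identifiability in Matrix Tri-Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise sparsity can make a tri-factorisation $\mathbf R=\mathbf{ASB}^T$ identifiable. Mu (2026) gives recovery guarantees for factors with $s=O(k^{1/3})$ nonzero entries per row out of $k$, allowing any zero-mean coefficient law with amplitudes bounded above and below. We determine how far the sparsity condition can be relaxed in this model. Let $q$ be the probability that two independent nonzero coefficients coincide. For invertible $\mathbf S$, linearly many rows and columns give uniqueness when $s/k$ stays below $1/(1+q)$. Above this density, exponentially many are necessary for every $\mathbf S$. For $\pm1$ coefficients there are three regimes. The required number of rows is linear below density $2/3$, exponential between $2/3$ and $3/4$, and infinite from $3/4$ onwards. We find the exact exponent in the middle regime by identifying, among all changes of basis, one that is hardest for a random row to rule out.

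## 1 Introduction

A relation matrix $\mathbf R\in\mathbb R^{n\times m}$ is often summarised as $\mathbf R=\mathbf{ASB}^T$. Here $\mathbf A\in\mathbb R^{n\times k}$ and $\mathbf B\in\mathbb R^{m\times k}$ describe the row and column objects, and $\mathbf S\in\mathbb R^{k\times k}$ links their latent components. Any change of basis in $\mathbf A$ or $\mathbf B$ can be absorbed by $\mathbf S$, so the components are meaningful only if some constraint excludes such changes.

Mu (2026) studies row-wise sparsity as that constraint. The recovery theorem there needs $O(k^{1/3})$ nonzero entries per row, but asks little of their distribution. In particular, the coefficients may be signs, ratings or other quantised values. This leaves open whether a better analysis could reach any density $\theta=s/k<1$, as parameter counting suggests.

We show that it cannot, and we locate the limit. For $\pm1$ coefficients and invertible $\mathbf S$, the answer for each factor is as follows, where $H$ is the binary entropy.

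| Density | Number of rows needed for uniqueness |
|---|---|
| $\theta<2/3$ | $(1+o(1))\,k/(1-\theta)$ |
| $2/3<\theta<3/4$ | $\exp\left(k\theta\left[\log 2-H\left(\frac{1-\theta}{\theta}\right)\right]+o(k)\right)$ |
| $s\ge 3k/4$ | no number suffices |

The contributions are the following.

- A sharp density threshold $1/(1+q)$ for every admissible coefficient law (Theorem 11), and its worst case in terms of the amplitude bounds (Corollary 12).
- A proof that exponentially many rows restore uniqueness at every density below $3/4$, for every admissible law (Theorem 13).
- Two constructions showing that neither the exponent nor the constant $3/4$ can be improved for $\pm1$ coefficients (Theorem 14).

The lower bounds hold for every $\mathbf S$. The upper bounds hold for every invertible $\mathbf S$, with no incoherence or initialisation condition. They concern uniqueness and do not supply an efficient algorithm.

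## 2 Background and Related Work

### 2.1 Uniqueness of Sparse Factorisations

The closest uniqueness theorem is due to Spielman, Wang and Wright (2012). It covers square dictionaries and possibly discrete coefficients, with $O(k\log k)$ samples and density below a sufficiently small constant. Their strategy is to show that combining columns increases the number of nonzero entries, and we follow it in Theorem 11(a).

At higher densities, the known results use general position or continuous coefficients. Cohen and Gillis (2019) obtain uniqueness from $O(k^3/(k-s)^2)$ samples in suitably general position. Hillar and Sommer (2015) and Garfinkle and Hillar (2019) also assume general position and allow overcomplete dictionaries. Wu and Yu (2018) show that, with Gaussian coefficients, an orthogonal dictionary is a local minimum of the population $l_1$ criterion for every $s<k$. These results do not determine what happens for discrete coefficients, although $\pm1$ values are a standard model for exact recovery (Agarwal, Anandkumar and Netrapalli, 2017).

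### 2.2 Coincidences among Discrete Variables

Our first threshold compares the probability that one entry vanishes with the probability that two entries agree. The same comparison governs the singularity of discrete random matrices, where Jain, Sah and Sawhney (2021) find a change in the dominant event at density $2/3$ for sparse signs. The second threshold and the exponent depend on all $k$ columns of a change of basis jointly, and we know of no earlier counterpart to either.

The underlying problem is to find grid points at which few of $k$ independent linear forms vanish. It is related in spirit to the nowhere-zero points of Alon and Tarsi (1989). Our sampler borrows the unit-clause rule from satisfiability (Chao and Franco, 1986), and our union bounds use sample compression (Littlestone and Warmuth, 1986).

## 3 Problem Description

### 3.1 Notations

We write $\mathbf M_j$ for the $j$-th column of $\mathbf M$, and $\mathbf M^I$ for the rows indexed by $I$. A matrix is *$s$-sparse* if each row has at most $s$ nonzero entries. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. Logarithms are natural, and $H(t)=-t\log t-(1-t)\log(1-t)$. "With high probability" means with probability tending to one as $k\to\infty$.

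### 3.2 Identifiability under Coefficient Sparsity

**Definition 1 (Identifiability).** Let $\mathbf A$ be $s_A$-sparse and $\mathbf B$ be $s_B$-sparse. The factorisation $\mathbf R=\mathbf{ASB}^T$ is *identifiable* if every factorisation of $\mathbf R$ with the same dimensions and sparsity bounds equals $(\mathbf{AP},\mathbf P^{-1}\mathbf S\mathbf Q^{-T},\mathbf{BQ})$ for some monomial $\mathbf P,\mathbf Q$.

This definition isolates the role of sparsity. Further knowledge, such as the coefficient alphabet, may distinguish factorisations that sparsity cannot.

## 4 A Change-of-Basis Strategy for Sparsity Analysis

### 4.1 Relation Generative Model

We use the model of Mu (2026), with one coefficient law per factor. We state it for $\mathbf A$ and write $s=s_A$. Everything applies to $\mathbf B$ with its own parameters.

**Assumption 2 (Supports).** The row supports are independent uniform $s$-subsets of $[k]$, where $k\ge2$ and $s/k\to\theta\in(0,1)$.

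**Assumption 3 (Coefficients).** Independently of the supports, the nonzero entries are independent draws from a fixed zero-mean law $\nu$ with $0<M_{\min}\le|\xi|\le M_{\max}$.

Throughout, we put
$$z=k-s,\qquad \zeta=1-\theta,\qquad \kappa=\frac{M_{\max}}{M_{\min}},\qquad q=\sum_a\nu(\{a\})^2 .$$
Zero mean gives $M_{\min}\Pr(\xi>0)\le M_{\max}\Pr(\xi<0)$, and the same with the signs exchanged. Hence
$$\frac1{1+\kappa}\le \Pr(\xi>0),\ \Pr(\xi<0)\le\frac{\kappa}{1+\kappa}.\tag{1}$$
For $\theta\ge1/2$, define
$$h(\zeta)=H(\zeta)+\theta H(\zeta/\theta),\qquad I_\kappa(\theta)=\theta\left[\log(1+\kappa)-H(\zeta/\theta)\right].$$
The number $h(\zeta)$ is the entropy of the distribution $(\zeta,\zeta,1-2\zeta)$.

### 4.2 Reduction to One Factor

**Definition 4 (Rejection and Locking).** A row $\mathbf x$ *rejects* an invertible matrix $\mathbf M$ if $\mathbf{xM}$ has fewer than $z$ zeros. The matrix $\mathbf A$ is *locked* if every invertible non-monomial $\mathbf M$ is rejected by some row of $\mathbf A$.

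**Lemma 5 (Reduction).** For every $\mathbf S$, identifiability implies that $\mathbf A$ and $\mathbf B$ are locked. If $\mathbf S$ is invertible, the converse holds.

The auxiliary coefficient matrices of Mu (2026) are column rescalings of $\mathbf A$ and $\mathbf B$. Locking is unchanged by such rescalings, so our lower bounds also apply to the auxiliary problems.

## 5 Sampling Framework

To bound the probability of rejection from below, we construct a distribution of high entropy under which few coordinates of $\mathbf{xM}$ vanish.

### 5.1 Grids and Block Laws

Consider variables $y_j\in\{-1,\omega_j,1\}$ with fixed $\omega_j\in(-1,1)$. The three values have *labels* $\sigma_j=-1,0,1$. Any grid $\prod_j\{\alpha_j,0,\beta_j\}$ with $\alpha_j<0<\beta_j$ takes this shape after an affine change of each coordinate. Zero entries then correspond to zero labels.

A *form* is an affine function, and it *involves* the variables with nonzero coefficients. Forms are *independent* if their linear parts are. An *edge* is a nonzero multiple of $y_i-y_j$ or $y_i+y_j$ with $i\ne j$. A *shifted edge* is an edge plus a nonzero constant. Reflections $y_j\mapsto-y_j$ preserve these notions.

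For $\zeta\in[1/4,1/3]$, put $\lambda=4-12\zeta$, $p=(1-\zeta)/2$ and $\tau=1-2\zeta$. Then
$$\zeta=\frac\lambda4+\frac{1-\lambda}3,\qquad p=\frac{3\lambda}8+\frac{1-\lambda}3,\qquad \tau=\frac\lambda2+\frac{1-\lambda}3.\tag{2}$$

**Definition 6 (Block Laws).** The *base laws* on labels are the following, together with their reflections.

- *Fair:* one label, equal to $-1,0,1$ with probabilities $\frac38,\frac14,\frac38$.
- *Tilted:* one label, with probabilities $\frac12,\frac14,\frac14$.
- *Pair:* two labels, uniform on the eight pairs other than $(0,0)$.
- *Triple:* a fair *centre* $\sigma_2$ and two conditionally independent *leaves* $\sigma_1,\sigma_3$. If $\sigma_2\neq0$, each leaf equals $\sigma_2,0,-\sigma_2$ with probabilities $\frac5{24},\frac7{24},\frac{12}{24}$. If $\sigma_2=0$, each leaf equals $-1,0,1$ with probabilities $\frac7{16},\frac2{16},\frac7{16}$.

A *block law* is the mixture of a base law, with weight $\lambda$, and the uniform law on the same labels, with weight $1-\lambda$.

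### 5.2 Sampling Algorithm

**Algorithm 1.** The input is $u$ independent forms in $u$ variables, all initially *active*. Assigned values are substituted into the forms at once. Let $G$ be the graph of the active edges on the unassigned variables. Until all variables are assigned, apply the first applicable rule, using block laws and breaking ties deterministically.

1. *An active form involves exactly one variable.* If its root is $\pm1$, draw the variable from the tilted law that gives the root probability $\zeta$. Otherwise use the fair law. Retire the form.
2. *Two active edges join the same variables.* Draw these variables from the pair law, and retire both edges.
3. *$G$ has a cycle $y_1,\dots,y_t$ with $t\ge3$.* Reflect so that its edges are $y_i-y_{i+1}$ for $i<t$, and $y_t+y_1$. Independence forces the last sign. Draw $(y_1,y_2,y_3)$ from the triple law. Retire $y_1-y_2$, $y_2-y_3$ and $y_t+y_1$.
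4. *$G$ has a path $y_1,y_2,y_3$.* Reflect so that its edges are $y_1-y_2$ and $y_2-y_3$, and draw from the triple law. Retire these two edges and one form that was not an edge before the draw, chosen so that the active forms stay independent.
5. *$G$ is a matching.* Independently draw each matched pair from the pair law and every other variable from the fair law. Retire all forms.

## 6 Properties of the Sampler

The proofs for this section are in Appendix B.

**Lemma 7 (Block Entropy).** A block law on $b$ labels has entropy at least $b\,h(\zeta)$.

Rules 3 and 4 may retire a form before its value is known. The next lemma controls such a form whatever the algorithm does afterwards.

**Lemma 8 (Vanishing Probabilities).** Suppose all variables are assigned block by block, with each block and its block law determined by the earlier values. A fixed form vanishes with probability at most

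1. $\tau$, if it is nonconstant;
2. $1/4$, if it is a shifted edge;
3. $p$, if it involves at least two variables and is not an edge.

**Lemma 9 (Sampler Guarantee).** Let $\zeta\in[1/4,1/2]$. For any $u$ independent forms in $u$ variables, there is a distribution $P$ on the grid with the following properties.

1. The expected number of these forms that vanish is at most $\zeta u$.
2. Every nonconstant form vanishes with probability at most $1/2$.
3. With probability $1-O(u^{-1/3})$, the sample $\mathbf y$ has $\zeta u\pm u^{2/3}$ zero labels and satisfies $P(\mathbf y)\le\exp(-uh(\zeta)+u^{2/3})$. The implied constant is absolute.

These properties give the central estimate.

**Lemma 10 (Rejection Probability).** Suppose Assumptions 2 and 3 hold with $1/2<\theta<3/4$, and let $\epsilon>0$. For all large $k$, every invertible non-monomial $\mathbf M$ is rejected by a random row with probability at least $e^{-(I_\kappa(\theta)+\epsilon)k}$.

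## 7 Main Results

Assumptions 2 and 3 hold throughout this section, and $\epsilon>0$ is fixed. Lemma 5 turns each statement about locking into one about identifiability.

### 7.1 The Density Threshold

**Theorem 11 (Linear and Exponential Regimes).**

(a) If $\theta<1/(1+q)$ and $n\ge(1+\epsilon)k/(1-\theta)$, then $\mathbf A$ is locked with high probability. It is never locked when $n<k(k-1)/(k-s)$.

(b) If $\theta>1/(1+q)$ and $n\le e^{ck}$ with $c=\theta^2((1+q)\theta-1)^2/4$, then with high probability $\mathbf A$ is not locked. If $\nu$ is symmetric, the unrejected matrix can be taken orthogonal.

**Proof Sketch:** A column has about $\zeta n$ zeros, while a difference of two columns has about $(\zeta^2+q\theta^2)n$. Below the threshold, every combination of two or more columns has fewer zeros than a single column. Above it, a basis of differences sparsifies all but an exponentially small fraction of rows. See Appendix C.

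By (1), $q\le(1+\kappa^2)/(1+\kappa)^2$, with equality for the zero-mean law on $\{1,-\kappa\}$. This gives the following.

**Corollary 12 (Worst-Case Density).** The smallest threshold among laws with amplitude ratio $\kappa$ is
$$\frac{(1+\kappa)^2}{2(1+\kappa+\kappa^2)}.$$
It equals $2/3$ at $\kappa=1$ and decreases to $1/2$ as $\kappa\to\infty$.

**Remarks:** Under the assumptions of Mu (2026), no identifiability theorem with polynomially many rows can pass this density. Incoherence does not remove the obstruction in part (b). If $\nu$ is symmetric and $\mathbf S$ is orthogonal, the competing latent relation matrix $\mathbf M^{-1}\mathbf S$ is orthogonal too.

### 7.2 Identifiability beyond the Threshold

**Theorem 13 (Exponential Upper Bound).** If $1/2<\theta<3/4$ and $n\ge e^{(I_\kappa(\theta)+\epsilon)k}$, then $\mathbf A$ is locked with high probability.

**Proof Sketch:** An unrejected matrix can be replaced by one determined by at most $k^2$ rows. Lemma 10 then applies to the other rows. See Appendix D.

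**Remarks:** Above density $1/(1+q)$, the true factor is typically not the sparsest in total. Uniqueness returns because the bound $s$ applies to every row, and rare rows violate it in each competing basis.

### 7.3 Sharpness for Sign Coefficients

**Theorem 14 (Three Regimes).** Let $\nu$ be uniform on $\{-1,1\}$.

(a) For $\theta<2/3$, the threshold for locking is $n=(1+o(1))k/(1-\theta)$.

(b) For $2/3<\theta<3/4$, with high probability $\mathbf A$ is locked if $n\ge e^{(I_1(\theta)+\epsilon)k}$, and is not locked if $n\le e^{(I_1(\theta)-\epsilon)k}$.

(c) If $s\ge3k/4$, then $\mathbf A$ is not locked, for any $n$ and any realisation. One orthogonal matrix works for all of them.

**Proof Sketch:** For the lower bound in (b), subtract the first column from all the others. For (c), pair the columns and take sums and differences. See Appendix E.

**Remarks:** The exponent stays bounded as $\theta\uparrow3/4$. It tends to $\frac14\log\frac{32}{27}\approx0.0425$, after which uniqueness is lost altogether.

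Invertibility of $\mathbf S$ cannot be replaced by incoherence in the positive conclusions. The matrix $\mathbf S=\mathbf I_k-\frac1k\mathbf 1\mathbf 1^T$ has rank $k-1$ and coherence $1/(k-1)$. If $s>2k/3$, each row of $\mathbf A$ contains more than $z$ copies of one sign. Subtracting that sign from the whole row makes it strictly sparser and leaves $\mathbf R$ unchanged.

## 8 Conclusion and Future Works

The density up to which sparsity identifies a full-rank tri-factorisation from polynomially many observations is set by the collision probability of the coefficients. Exponentially many observations extend this range to at least $3/4$, and sign coefficients show that $3/4$ is the best general constant.

Three questions remain open here: the behaviour in the critical windows, the exact exponent and second threshold for other alphabets, and matching upper bounds for rank-deficient $\mathbf S$.

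## Appendix A Used Existing Results

Besides the inequalities of Markov, Chebyshev and Hoeffding, we use the following.

- **Erdős (1945).** If $a_1,\dots,a_t\ne0$ and the $\varepsilon_i$ are independent uniform signs, then $\sum a_i\varepsilon_i$ takes any given value with probability at most $1/\sqrt t$.
- **Rogozin (1961).** If $t$ independent variables have all atoms at most $\beta<1$, then all atoms of their sum are at most $C/\sqrt{t(1-\beta)}$, with $C$ absolute.
- **McDiarmid (1989).** If a function $V$ of $k$ independent variables changes by at most $2$ when one variable changes, then $\Pr(V\le EV-t)\le e^{-t^2/(2k)}$ for $t>0$.

We also use $\sum_{i\le\delta n}\binom ni\le e^{H(\delta)n}$ for $\delta\le1/2$. Finally, a hypergeometric variable with mean $\mu$ has variance at most $\mu$, so it falls below $\mu/2$ with probability at most $4/\mu$.

## Appendix B Proofs of Key Properties

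### B.1 Proof of Lemma 5

Suppose the factorisation is identifiable. If a column of $\mathbf A$ were a combination of the others, we could replace it by zero and absorb the change into $\mathbf S$. The corresponding row of the new middle factor would then be arbitrary. Taking it zero or nonzero gives two inequivalent factorisations, a contradiction. So $\mathbf A$ has full column rank. If no row rejects $\mathbf M$, then $(\mathbf{AM},\mathbf M^{-1}\mathbf S,\mathbf B)$ is admissible. Hence $\mathbf{AM}=\mathbf{AP}$ for a monomial $\mathbf P$, and $\mathbf M=\mathbf P$. The same argument applies to $\mathbf B$.

Conversely, a locked matrix has full column rank. Indeed, if $\mathbf{Aw}=\mathbf 0$ and $w_i\ne0$, take $j\ne i$ and small $t\neq0$. Then $\mathbf I+t\mathbf w\mathbf e_j^T$ is invertible, non-monomial and unrejected. So if $\mathbf A,\mathbf B$ are locked and $\mathbf S$ is invertible, $\mathbf R$ has rank $k$. Any competing outer factors must then be $\mathbf{AM}$ and $\mathbf{BN}$ with $\mathbf M,\mathbf N$ invertible. Locking makes both monomial, and the middle factor is determined. ∎

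### B.2 Proof of Lemma 7

The tilted block law has entropy $h(\zeta)$. The fair one has entropy $H(\zeta)+(1-\zeta)\log2\ge h(\zeta)$.

For a base law $P$ on $b$ labels, put $g=3^bP-1$. The block law has entropy $b\log3-F(\lambda)$, where
$$F(\lambda)=E_{\rm unif}\left[(1+\lambda g)\log(1+\lambda g)\right].$$
We have $F(0)=F'(0)=0$, and $F''=E_{\rm unif}[g^2/(1+\lambda g)]$ is convex. Therefore
$$\Phi(\lambda)=\frac{F(\lambda)}{\lambda^2}=\int_0^1(1-t)F''(t\lambda)\,dt$$
is convex on $[0,1]$, with $\Phi(0)=\frac12E_{\rm unif}[g^2]$. Write $\Phi_1,\Phi_2,\Phi_3$ for the tilted, pair and triple laws. We need $\Phi_b\le b\Phi_1$.

For the tilted law, $F''=1/(8+2\lambda-\lambda^2)$. This is decreasing on $[0,1]$ and at least $\frac18-\frac\lambda{32}$. Hence
$$\Phi_1(\lambda)\ge\Phi_1(1)=\tfrac12\log\tfrac98,\qquad \Phi_1(\lambda)\ge\tfrac1{16}-\tfrac\lambda{192}.$$

For the pair, $\Phi_2(0)=\frac1{16}$ and $\Phi_2(1)=\log\frac98$. Convexity gives $\Phi_2\le\log\frac98\le2\Phi_1$.

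For the triple,
$$\Phi_3(0)=\tfrac{27}2\left[\tfrac9{32}\left(\tfrac{218}{576}\right)^2+\tfrac1{16}\left(\tfrac{102}{256}\right)^2\right]-\tfrac12<0.178 .$$
The centre and the two conditional leaf laws have entropies exceeding $1.08219$, $1.03274$ and $0.98327$. Thus
$$\Phi_3(1)<3\log3-1.08219-\tfrac32(1.03274)-\tfrac12(0.98327)<0.173 .$$
So $\Phi_3\le0.178-0.005\lambda$. For $\lambda\le\frac12$, we have $3\Phi_1\ge\frac3{16}-\frac1{128}>0.178$. For $\lambda\ge\frac12$, we have $\Phi_3\le0.1755<\frac32\log\frac98$. ∎

### B.3 Proof of Lemma 8

#### B.3.1 Supporting Lemmas

In a grid on two variables, a *corner* is a point with both labels nonzero.

**Lemma 15.** Let $f$ involve exactly two variables.

(a) If $f$ is the edge $y_i\mp y_j$, it vanishes only where $\sigma_i=\pm\sigma_j$.

(b) If $f$ is not an edge, it has at most two zeros, of which at most one is a corner.

(c) A shifted edge that vanishes at a corner has no other zero.

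*Proof.* Part (a) follows from $|\omega_i|,|\omega_j|<1$. The zeros of $f$ lie on a strictly monotone line. Three zeros, or two corner zeros, therefore include opposite corners, which makes $f$ an edge. This proves (b). For (c), a nonzero value of $y_i\pm y_j$ at a corner is $\pm2$, and each such value is attained once. ∎

**Lemma 16.** Every block law has the following properties. All forms here involve only variables of the block.

(a) Each label is $0$ with probability $\zeta$, and takes each other value with probability in $[\zeta,\tau]$.

(b) A nonconstant form vanishes with probability at most $\tau$. Under the pair law, a form involving both variables vanishes with probability at most $\zeta$.

(c) A non-edge involving at least two variables vanishes with probability at most $p$. A shifted edge vanishes with probability at most $1/4$.

(d) Fix $\omega\in(-1,1)$. Let $\psi$ equal $1$ at $\pm1$, $0$ at $\omega$, and $-1$ elsewhere. If $W$ involves at least two variables, then $E\psi(W)\le1/2$.

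*Proof.* By (2), it suffices to treat the base and uniform laws separately. Under the uniform law, nonconstant forms vanish with probability at most $1/3$, and shifted edges with probability at most $2/9$.

(a) Every marginal of the pair and triple base laws is fair.

(b) Under every base law, single labels have atoms at most $1/2$. So does a leaf conditioned on the other two labels. By Lemma 15, a form involving both variables of a pair vanishes at no more than two of the eight points.

(c) Only the triple base law remains. In each of its two-variable marginals, a corner has probability at most $\frac38\cdot\frac12$. Any other point has probability at most $\max(\frac14\cdot\frac12,\frac38\cdot\frac7{24})=\frac18$. Lemma 15 gives the bounds $5/16$ for non-edges and $1/4$ for shifted edges.

If the form involves all three variables, condition on the centre. The result is an edge for at most one value of the centre. By Cauchy–Schwarz, its vanishing probability is then at most the sum of the squared leaf probabilities, which is below $2/5$. For the other values, there are at most two zeros, in distinct rows and columns. Cauchy–Schwarz bounds their probability by $(12^2+7^2)/576=193/576$ when $\sigma_2\ne0$. Lemma 15(b) gives the smaller bound $63/256$ when $\sigma_2=0$. In total, the probability is at most $\frac38\cdot\frac25+\frac58\cdot\frac{193}{576}<\frac38$.

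(d) Under the pair base law, $W=1$ and $W=-1$ each have probability at most $1/4$. For the triple base law and the uniform law, write $W=ay+W'$. Here $a\ne0$, $W'$ is a nonconstant form in the other variables, and $y$ is a leaf in the triple case. Let $\pi$ be the conditional law of the label of $y$ given the others, and put $\pi_*=\min(\pi(1),\pi(-1))$. Definition 6 gives
$$\max\pi\le\tfrac12,\qquad E\pi_*\ge\tfrac{17}{64},\qquad \pi(0)-\pi_*\le\tfrac1{12},\qquad \pi(1)+\pi(-1)\le\tfrac78 .$$

If $|a|<1$, at most one value of $y$ gives $\psi(W)=1$, so the conditional mean is at most $1/2$.

If $|a|>1$, one of $y=\pm1$ gives $|W|>1$, so $E\psi(W)\le1-2E\pi_*<1/2$.

Let $|a|=1$. The event $W'=0$ has probability at most $1/2$, and on it the conditional mean is at most $7/8$. If $W'\ne0$, one of $y=\pm1$ gives $|W|>1$. If the other gives $|W|=1$, then $|W'|=2$ and the middle value also gives $|W|>1$, so the conditional mean is at most $0$. Otherwise it is at most $\pi(0)-\pi_*\le1/12$. Hence $E\psi(W)\le\frac7{16}+\frac1{24}<\frac12$. ∎

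#### B.3.2 Main Proof

For part 1, condition on the history before the last block that meets the form $f$, and apply Lemma 16(b). In the same way, Lemma 16(a) holds for every unassigned variable, conditionally on the history so far.

We prove parts 2 and 3 by induction on the number of variables of $f$. Condition on the history before the first block that meets $f$. Let $r$ be the number of variables of $f$ outside that block.

*Case $r=0$.* Apply Lemma 16(c).

*Case $r=1$, with $f$ involving two variables.* By Lemma 15(b), some label of the first variable makes vanishing impossible. The probability is thus at most $(1-\zeta)\tau\le p$. For a shifted edge, Lemma 15 gives $\max(\tau^2,2\zeta\tau)\le1/4$.

*Case $r=1$, with $f$ involving more variables.* Write $f=0$ as $y_j=W$, where $y_j$ lies outside the block. Put $P_1=\Pr(|W|=1)$ and $P_2=\Pr(W\notin\{-1,\omega_j,1\})$. Since $0\le\tau-\zeta\le\zeta$, Lemma 16(d) gives
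$$\Pr(f=0)\le\tau P_1+\zeta(1-P_1-P_2)\le\zeta+(\tau-\zeta)(P_1-P_2)\le\frac{\tau+\zeta}2=p .$$

*Case $r\ge2$.* Write $f=g+W$, with $g$ linear in the outside variables and $W$ a nonconstant form on the block. If $g$ is not an edge, induction gives $p$ for every value of $W$. If $g$ is an edge, then $f$ becomes an edge when $W=0$ and a shifted edge otherwise. Since $\Pr(W=0)\le\tau$ and $\frac14\le\tau\le\frac12$,
$$\Pr(f=0)\le\tau^2+\frac{1-\tau}4\le\frac{1+\tau}4=p .\qquad∎$$

### B.4 Proof of Lemma 9

For $\zeta\ge1/3$, take independent labels with probabilities $(\frac{1-\zeta}2,\zeta,\frac{1-\zeta}2)$. The largest atom is $\zeta$, which gives parts 1 and 2. Each label has entropy at least $h(\zeta)$, so Chebyshev's inequality gives part 3.

For $\zeta<1/3$, use Algorithm 1.

*The algorithm is well defined.* We check that the linear parts of the active forms always form a basis on the unassigned variables. After a draw, the previously active forms still span, so it suffices to retire redundant ones. This is immediate in Rules 1 and 2. In Rule 3, the first two retired forms become constant. The third is constant if $t=3$. Otherwise its linear part is $y_t$, which is spanned by the remaining cycle edges.

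In Rule 4, $G$ is a forest. After removing the two path edges, we have $u'-2$ forms on $u'-3$ variables, where $u'$ is the number of unassigned variables before the draw. Their linear parts satisfy a nontrivial relation, and any form in that relation may be retired. Suppose the relation contained only edges of $G$. After contracting the path to one vertex, these edges form a nonempty forest, which has a leaf other than the contracted vertex. The variable at that leaf occurs in exactly one form of the relation, a contradiction.

*Part 1.* Condition on the history before a step that assigns $b$ variables. We show that the forms it retires have vanishing probabilities summing to at most $b\zeta$. Summing over the steps then proves the claim.

Rule 1 costs at most $\zeta$ by construction. Rule 2 costs at most $2\zeta$ by Lemma 16(b).

In Rules 3 and 4, each of $y_1-y_2$ and $y_2-y_3$ costs at most $\frac{3\lambda}{16}+\frac{1-\lambda}3$. By (2), these two costs total $3\zeta-p$. It remains to bound the third form by $p$. In Rule 4, this is Lemma 8(3). In Rule 3 with $t=3$, the base probability of $\sigma_3=-\sigma_1$ is $\frac34\cdot\frac{169}{576}+\frac14\cdot\frac{102}{256}<\frac38$, and (2) applies.

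Consider Rule 3 with $t\ge4$. The remaining cycle edges span the linear forms in the unassigned cycle variables, so no other active form involves just one of those variables. Hence Rule 1 assigns $y_4,\dots,y_t$ in order, through the forms $y_i-y_{i+1}$. Given the past, $\sigma_{i+1}$ is zero with probability $\zeta$ and has mean $-\frac\lambda4\sigma_i$. Also $E[\sigma_1\sigma_3]=\frac34\lambda(\frac7{24})^2\le\frac14$, so $|E[\sigma_1\sigma_t]|\le\lambda/16$. Using $p-\zeta=\lambda/8$,
$$\Pr(\sigma_t=-\sigma_1)=\zeta^2+2p^2-\tfrac12E[\sigma_1\sigma_t]\le\zeta^2+2p^2+\zeta(p-\zeta)=p .$$

In Rule 5, a form involving both variables of a matched pair costs at most $\zeta$, by Lemma 16(b). Any other form $f$ is a non-edge in at least two variables, whose labels are independent with law $(p,\zeta,p)$. Write $f=g+W$, where $g$ is its linear part in two of these variables. If $g$ is not an edge, or $W$ is constant, Lemma 15(b) bounds the cost by $p^2+p\zeta=p(1-p)\le\frac14\le\zeta$. Otherwise $\Pr(W=0)\le p$, and Lemma 15 bounds the cost by
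$$p(2p^2+\zeta^2)+(1-p)\,2p\zeta\le\tfrac38\cdot\tfrac{11}{32}+\tfrac{15}{32}\zeta\le\tfrac{63}{64}\zeta .$$

*Part 2* follows from Lemma 8(1).

*Part 3.* The number of zero labels and $-\log P(\mathbf y)$ are both sums over at most $u$ blocks. A block of size $b$ contributes conditional mean $b\zeta$ to the first sum, and at least $b\,h(\zeta)$ to the second by Lemma 7. Each block has at most 27 outcomes, so all conditional variances are bounded by an absolute constant. Apply Chebyshev's inequality to the two martingales of centred contributions. ∎

### B.5 Proof of Lemma 10

Generate a row by first drawing $\alpha_j$ and $\beta_j$ from $\nu$ conditioned to be negative and positive, and then drawing the support and the signs. Given the $\alpha_j,\beta_j$, each point of $\prod_j\{\alpha_j,0,\beta_j\}$ with exactly $z$ zeros has probability at least $\binom kz^{-1}(1+\kappa)^{-s}$, by (1). Moreover,
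$$I_\kappa(\theta)=H(\zeta)+\theta\log(1+\kappa)-h(\zeta).$$
It therefore suffices to find $e^{(h(\zeta)-\epsilon/2)k}$ such points that reject $\mathbf M$, uniformly over the grid and $\mathbf M$.

Put $f_i(\mathbf x)=\mathbf x\mathbf M_i$. Let $V(\mathbf x)$ count the vanishing $f_i$, and let $Z(\mathbf x)$ count the zeros of $\mathbf x$. We want points with $V<Z=z$.

Call $f_i$ *mixed* if it involves at least two variables. Let $U$ be the set of $j$ for which no $f_i$ is a multiple of $x_j$. There are exactly $u=|U|\ge1$ mixed forms, and
$$V-Z=\#\{\text{vanishing mixed forms}\}-\#\{j\in U:x_j=0\}.\tag{3}$$
Fix a small $\delta>0$ and put $N=\lceil\delta k\rceil$.

**Case 1: $u<2N$.** Suppose some mixed form involves a variable $x_j$ with $j\notin U$. Set $\mathbf x$ to zero on $U$, and choose $s-1$ nonzero coordinates and their values outside $U\cup\{j\}$. At least one of $x_j=\alpha_j,\beta_j$ makes that form nonzero, and (3) is then negative.

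Otherwise, the $u$ mixed forms involve only variables in $U$, so some $x_j$ with $j\in U$ occurs in two of them. Take $x_j\neq0$, set the rest of $U$ to zero, and choose $s-1$ nonzero coordinates outside $U$. Then (3) is at most $(u-2)-(u-1)<0$.

Either way we obtain at least $\binom{k-2N}{s-1}2^{s-1}$ points. This suffices for small $\delta$, because $H(\zeta)+\theta\log2\ge h(\zeta)$.

**Case 2: $u\ge2N$.** We force $N$ coordinates to zero to make $V$ smaller than $Z$, and then release a few of them to make $Z$ exactly $z$.

*Step 1: choosing the coordinates.* A uniform $N$-subset of $U$ contains all variables of a given mixed form with probability at most $(N/u)^2$. Hence some $N$-subset $Q\subseteq U$ supports at most $N^2/u\le N/2$ of the forms $f_i$. Fix such a $Q$.

*Step 2: a correction that changes few forms.* Let $L=\lceil\log k\rceil$, and let $J$ be the largest integer with $L^{2J}\le k^{1/4}$. Let $w_i$ count the variables in $Q$ that $f_i$ involves. For some integer $0\le t<J$, at most $k/J$ of the $w_i$ lie in $[L^{2t},L^{2t+2})$. Put $r=N/L^{2t+1}$, so that $\delta k^{3/4}\le r\le N/L$.

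Take any grid point $\mathbf x$ vanishing on $Q$, and any integer $j\in[r,3r]$. Obtain $\mathbf x'$ by choosing a uniform $j$-subset of $Q$ and giving each chosen coordinate one of its two nonzero values by a fair coin.

A form with $w_i<L^{2t}$ meets this subset with probability at most $3/L$. A form with $w_i\ge L^{2t+2}$ meets it in at least $L/2$ variables, except with probability $4/L$. In that event it vanishes with probability at most $\sqrt{2/L}$, by Erdős's inequality. Taking expectations, some outcome satisfies
$$V(\mathbf x')\le V(\mathbf x)+k\left(\frac1J+\frac4L+\sqrt{\frac2L}\right)=V(\mathbf x)+o(k).\tag{4}$$

*Step 3: sampling.* Set $\mathbf x$ to zero on $Q$. Put $k'=k-N$ and $\zeta'=(z+2r-N)/k'$. Then $\zeta'\to(\zeta-\delta)/(1-\delta)$, which lies in $(1/4,1/2)$ for small $\delta$.

The restricted forms have rank $k'$. Apply Lemma 9, with parameter $\zeta'$, to $k'$ independent ones. Of the other $N$ forms, at most $N/2$ are identically zero, and the rest vanish with probability at most $1/2$. For large $k$,
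$$EV\le\zeta'k'+\tfrac34N=z+2r-\tfrac14N\le z-\tfrac15N .$$
Markov's inequality gives $\Pr(V<z-N/10)\ge\delta/10$. By Lemma 9(3), with probability at least $\delta/20$ we have simultaneously
$$V<z-N/10,\qquad Z-z\in[r,3r],\qquad P(\mathbf x)\le e^{-k'h(\zeta')+k^{2/3}} .$$
So at least $\frac\delta{20}e^{k'h(\zeta')-k^{2/3}}$ points have these properties.

*Step 4: counting.* Correct each such point by Step 2, with $j=Z(\mathbf x)-z$. Then $Z(\mathbf x')=z$, and (4) gives $V(\mathbf x')<z$ for large $k$. The correction is injective, since resetting $Q$ to zero recovers $\mathbf x$. By continuity of $h$, the count exceeds $e^{(h(\zeta)-\epsilon/2)k}$ for small $\delta$ and large $k$. ∎

## Appendix C Proof of Theorem 11

Put $\rho=\zeta^2+q\theta^2$, so that $\rho-\zeta=\theta((1+q)\theta-1)$. In the *Bernoulli model*, the coordinates of a row are independent. Each is drawn from $\nu$ with probability $s/k$ and is zero otherwise.

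### C.1 A Supporting Lemma

**Lemma 17.** Uniformly over vectors $\mathbf v$ with $t\ge2$ nonzero entries, a random row of $\mathbf A$ satisfies
$$\Pr(\mathbf{xv}=0)\le\min\left(\rho+o(1),\,C_1/\sqrt t\right),$$
where $C_1$ depends only on $\theta$ and $\kappa$.

*Proof.* The two supports meet in a hypergeometric number of coordinates, with mean $ts/k$. The atoms of $\nu$ are at most $\kappa/(1+\kappa)$, by (1). The hypergeometric bound and Rogozin's inequality give $C_1/\sqrt t$. This is at most $\rho$ once $t$ exceeds a constant $t_0$.

For $t\le t_0$, the relevant coordinates are within $o(1)$ of the Bernoulli model in total variation. In that model, condition on all but two of them. By Cauchy–Schwarz, the vanishing probability is at most $\sum_a\Pr(x_1=a)^2=\rho+o(1)$. ∎

### C.2 Main Proof

*Part (a), upper bound.* Here $\rho<\zeta$. Choose $\gamma>0$ with $\rho+4\gamma\le\zeta$ and $(1+\epsilon)(\zeta-2\gamma)\ge\zeta$, so that $(\zeta-2\gamma)n\ge k$. By Hoeffding's inequality, with high probability every column of $\mathbf A$ has at least $(\zeta-\gamma)n$ zeros.

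We claim that, with high probability, $\mathbf{Av}$ has fewer than $(\zeta-\gamma)n$ zeros for every $\mathbf v$ with at least two nonzero entries.

Suppose $\mathbf v$ violates this and has support $T$. Among the rows annihilating $\mathbf v$, choose a set $I$ with $|I|<|T|$ whose restrictions to $T$ span those of the others. For each pair $(T,I)$, fix a vector $\mathbf v_{T,I}$ with support exactly $T$ and $\mathbf A^I\mathbf v_{T,I}=\mathbf 0$, whenever one exists. Use a semialgebraic, hence measurable, rule depending only on $\mathbf A^I$. Then $\mathbf A\mathbf v_{T,I}$ vanishes wherever $\mathbf{Av}$ does. It therefore has at least $(\zeta-\gamma)n-|T|$ zeros outside $I$. For fixed $(T,I)$, those rows are independent of $\mathbf v_{T,I}$.

Choose $0<\delta\le\gamma$ with $H(\delta)\le\gamma^2/2$. There are at most $e^{2H(\delta)n}$ pairs with $|T|\le\delta k$. Each needs $(\zeta-2\gamma)n$ zeros, while Lemma 17 bounds the mean by $(\zeta-3\gamma)n$. By Hoeffding's inequality, each succeeds with probability at most $e^{-2\gamma^2n}$.

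There are at most $4^n$ pairs with $|T|>\delta k$. Each needs $\gamma n$ zeros, and so succeeds with probability at most $2^n(C_1/\sqrt{\delta k})^{\gamma n}$. Both union bounds tend to zero, which proves the claim.

Now let $\mathbf M$ be invertible and non-monomial. Its columns with one nonzero entry reproduce distinct columns of $\mathbf A$, up to scale. Every other column of $\mathbf{AM}$ has fewer zeros than any column of $\mathbf A$. Hence $\mathbf{AM}$ has fewer than $zn$ zeros, and some row rejects $\mathbf M$.

*Part (a), lower bound.* If $nz<k(k-1)$, some column $j$ has at most $k-2$ zeros. The corresponding rows annihilate a nonzero $\mathbf v$ with $v_j=0$. The matrix $\mathbf I+\mathbf v\mathbf e_j^T$ is invertible and non-monomial, and it preserves every zero of $\mathbf A$.

*Part (b).* Define $\mathbf M$ by
$$\mathbf{xM}=(x_1,\ x_2-x_1,\ x_3-x_2,\ \dots,\ x_k-x_{k-1}).$$
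For symmetric $\nu$, use instead the orthogonal map
$$(x_{2j-1},x_{2j})\mapsto\tfrac1{\sqrt2}\,(x_{2j-1}+x_{2j},\ x_{2j-1}-x_{2j}),\qquad j\le k/2,\tag{5}$$
which fixes the last coordinate when $k$ is odd.

In the Bernoulli model, the number $V$ of zeros of $\mathbf{xM}$ has mean $(\rho+o(1))k$. Changing one coordinate changes $V$ by at most $2$. McDiarmid's inequality gives $\Pr(V<z)\le e^{-(2c-o(1))k}$, since $2c=(\rho-\zeta)^2/2$.

Our model is the Bernoulli model conditioned on exactly $s$ nonzero entries. This is the most likely count, so it has probability at least $1/(k+1)$. A union bound over $n\le e^{ck}$ rows shows that, with high probability, none rejects $\mathbf M$. ∎

## Appendix D Proof of Theorem 13

Adding rows preserves locking, so take $n=\lceil e^{(I_\kappa(\theta)+\epsilon)k}\rceil$. Suppose an invertible non-monomial $\mathbf M$ is not rejected. For each $j$, choose a set $T_j$ of fewer than $k$ rows that spans all rows annihilating $\mathbf M_j$.

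For each tuple $(T_1,\dots,T_k)$, fix an invertible non-monomial $\mathbf M'$ with $\mathbf A^{T_j}\mathbf M'_j=\mathbf 0$ for all $j$, whenever one exists. Use a semialgebraic rule depending only on the selected rows. For the tuple obtained from $\mathbf M$, the matrix $\mathbf{AM}'$ vanishes wherever $\mathbf{AM}$ does. So $\mathbf M'$ is not rejected either.

There are at most $(n+1)^{k^2}=e^{O(k^3)}$ tuples. For each, at least $n-k^2$ rows are independent of $\mathbf M'$. By Lemma 10 with $\epsilon/2$, the failure probability is at most
$$e^{O(k^3)}\exp\left(-(n-k^2)\,e^{-(I_\kappa(\theta)+\epsilon/2)k}\right)\le\exp\left(O(k^3)-\tfrac12e^{\epsilon k/2}\right)\to0 .\qquad∎$$

## Appendix E Proof of Theorem 14

Here $q=1/2$ and $\kappa=1$. Theorem 11 gives (a), and Theorem 13 gives the upper bound in (b).

For the lower bound in (b), let
$$\mathbf{xM}=(x_1,\ x_2-x_1,\ x_3-x_1,\ \dots,\ x_k-x_1).$$
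If $x_1=0$, then $\mathbf{xM}=\mathbf x$, and the row does not reject $\mathbf M$. If $x_1\ne0$, the zeros of $\mathbf{xM}$ correspond to the other coordinates equal to $x_1$. Their number is binomial with parameters $s-1$ and $1/2$. Since $\zeta/\theta<1/2$, the probability of rejection is at most
$$2^{-(s-1)}\exp\left((s-1)H\left(\tfrac{z-1}{s-1}\right)\right)=e^{-(I_1(\theta)+o(1))k}.$$
A union bound over the rows completes (b).

For (c), use the orthogonal map (5). Since $k\ge4z$, there are at least $2z$ coordinate pairs. In any row, at most $z$ of these pairs contain a zero. Each remaining pair consists of two signs, so either its sum or its difference vanishes. The transformed row therefore has at least $z$ zeros, and no row rejects the map. ∎
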